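# Learning a Random Crowd from Pairwise Co-occurrences: Identifiability and a Sharp Computational Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pairwise co-occurrences of annotator responses can identify the Dawid-Skene model without any expert, provided that the crowd is diverse enough. For random crowds, the existing guarantees need a number of annotators $M$ that is exponential in the number of classes $K$. We determine how many are really needed when the confusion matrices are uniformly random. The optimal error is $\Theta(1/M)$, with constants independent of $K$, so a bounded crowd suffices for any fixed accuracy. A polynomial-time algorithm attains this error once $M\gtrsim\sqrt K\log^3K$. For $M\le K^{1/2-\eta}$, polynomials of degree $K^{\Omega(\eta)}$ in the exact pairwise co-occurrences have vanishing correlation with the centered third-order co-occurrences, while logarithmic degree succeeds just above $\sqrt K$. Thus, within the low-degree framework, the threshold is $M=K^{1/2+o(1)}$. The lower bound also applies to noiseless symmetric nonnegative matrix factorization and to complete dictionary learning.

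## 1 Introduction

**Background.** The Dawid-Skene model [1] describes each annotator by a confusion matrix. Tensor methods learn these matrices from the joint responses of annotator triples [2, 3]. Given exact third-order statistics, three generic annotators suffice and the computation is efficient. However, triples are scarce when each annotator sees few items.

Ibrahim, Fu, Kargas and Huang [4] proposed to use pairs instead, and to let nonnegativity resolve the ambiguity that pairs leave. They gave an efficient algorithm for crowds containing a near-perfect specialist for every class. For other crowds they gave a nonconvex criterion. They also asked whether a larger crowd helps, and studied this question with uniformly random annotators. Their Theorems 2 and 4 require about $\varepsilon^{-2(K-1)}/K$ and $4^KK/\varepsilon^2$ annotators, respectively, for the relevant geometric conditions to hold within $\varepsilon$.

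Two questions remain. How large must a crowd without experts be before its pairs determine the model? How large must it be before the model can be computed?

**Contributions.** We answer both questions for uniformly random confusion matrices.

1. *Identifiability.* The optimal error is $\Theta(1/M)$, uniformly in $K$ (Theorem 1).
2. *Algorithm.* A spectral method followed by linear programming attains this error in polynomial time when $M\gtrsim\sqrt K\log^3K$ (Theorem 2).
3. *Barrier.* Low-degree polynomials fail below $\sqrt K$ annotators and succeed above it (Theorem 3).

The cost of replacing triples by pairs thus appears to be mainly computational. The barrier is an unconditional theorem about polynomials. For general polynomial-time algorithms it is evidence of hardness, not a proof.

## 2 Background

**The Dawid-Skene Model.** An item has a hidden class $Y\in[K]$ with prior $d$. Given $Y$, the responses $X_1,\dots,X_M\in[K]$ are independent, with $\Pr(X_m=a\mid Y=k)=A_m(a,k)$. With $D=\mathrm{Diag}(d)$, the joint probability matrix of $(X_m,X_\ell)$ is
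$$R_{m,\ell}=A_mDA_\ell^\top,\qquad m\ne\ell .$$
The task is to recover the matrices $A_m$ up to a common column permutation.

**Prior Art.** The guarantees without experts in [4], and in its sequel [5], rest on the sufficiently scattered condition of nonnegative matrix factorization (NMF) [6]. This condition is NP-hard to check in general [6, 7]. The convex method of [8] exploits it but must enumerate facets. The robustness theory of [9] concerns the global optimum of a nonconvex program.

Our problem is close to learning a simplex from uniform samples. Anderson, Goyal and Rademacher [10] solved that problem with polynomially many samples, using third moments, and related it to independent component analysis (ICA). Najafi et al. [11] obtained statistical guarantees for the minimum-volume estimator. Auddy and Yuan [12] found a gap between linear and quadratic sample sizes for ICA over a class of source laws. Our crowd supplies $MK$ skewed samples, and the threshold is $K^{3/2}$ samples.

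Our algorithm borrows a tensor contraction from [13] and Gaussian rounding with spectral truncation from [14, 15]. Our lower bound uses the low-degree estimation framework of Schramm and Wein [16], whose cumulant bound assumes additive Gaussian noise. Wein [17] treated noiseless tensor decomposition by a different argument. We replace the noise by a Markov inequality for polynomials. We then control a hidden random rotation by a connected expansion in the spirit of Weingarten calculus [18].

## 3 Proposed Approach

**Problem Formulation.** A *random crowd* is one in which all $MK$ columns of $A_1,\dots,A_M$ are independent and uniform on the probability simplex. The analysis in [4] draws normalized rows uniformly. Our version respects the column sums, and its row entries are asymptotically the independent exponentials that generate uniform rows. As in the identifiability analysis of [4], the matrices $R_{m,\ell}$ are given exactly.

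Put $L=MK$, $G_m=KA_m$ and $H_m=G_m-\mathbf 1\mathbf 1^\top$. Stack these blocks into $G,H\in\mathbb R^{L\times K}$, with rows $g_i$ and $h_i$. The entries of $G$ have mean one, and we measure accuracy by
$$\mathrm{err}(\widehat G)=\min_{\Pi}\frac{\|\widehat G\Pi-G\|_F}{\sqrt{LK}},$$
where $\Pi$ ranges over permutation matrices. This bounds the average $\ell_1$ error of the columns of the confusion matrices. Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and $c,C$ are positive absolute constants unless stated otherwise.

**Identifiability.** Our first result gives the exact value of a larger crowd.

**Theorem 1.** *Consider a random crowd with uniform prior and $K,M\ge C$.*

*(a) With probability at least $0.99$, every Dawid-Skene model with uniform prior and the same pairwise co-occurrences has $\mathrm{err}\le C/M$.*

*(b) Every estimator based on the pairwise co-occurrences has $\mathrm{err}\ge c/M$ with probability at least $0.99$.*

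Part (a) applies to every solution of the feasibility criterion of [4] with the prior held fixed. The proof is in Sec. B.

**A Polynomial-time Algorithm.** As in [5], impute $R_{1,1}:=R_{1,2}R_{3,2}^{-1}R_{3,1}=A_1DA_1^\top$. Then
$$[R_{1,1},\dots,R_{1,M}]=WG^\top,\qquad W=A_1D/K.$$
This matrix has columns $z_i=Wg_i$, whose average is $\bar z=W\mathbf 1$. For a symmetric third-order tensor $T$, write $T(v)$ for its contraction with $v$, and $T_j=T(e_j)$.

> **Algorithm 1.** Run $J=\lceil C\log K\rceil$ rounds. Each round uses three fresh groups of $n=\lfloor M/(3J)\rfloor$ annotators.
>
> 1. Let $\Sigma$ be the average of $(z_i-\bar z)(z_i-\bar z)^\top$ over the first group. Set $x_i=\Sigma^{-1/2}(z_i-\bar z)$.
> 2. Let $T,T'$ be the averages of $x_i^{\otimes3}/2$ over the other two groups. Form $U=\sum_jT_j\otimes T_j'$, an operator on $K\times K$ matrices.
> 3. Compress $U$ to the symmetric matrices. Let $B_1,\dots,B_K$ be an orthonormal basis of its top $K$-dimensional eigenspace, with projector $\widehat{\mathcal D}$. Let $F$ be the spectral projector of $\sum_kB_k^2$ for eigenvalues at most $4$.
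> 4. Repeat $K^{C}$ times: draw $\zeta\sim N(0,I)$ and compute a top unit eigenvector $v$ of $\sum_k\zeta_kFB_kF$. Keep it if $\|\widehat{\mathcal D}(vv^\top)\|_F\ge1-\sqrt\varepsilon$, where $\varepsilon$ is a small absolute constant.
> 5. For each kept $v$, maximize $|\langle\Sigma^{1/2}v,\phi\rangle|$ subject to $\langle\bar z,\phi\rangle=1$ and $\langle z_i,\phi\rangle\ge0$ for all $i\in[L]$. This takes two linear programs. Record the vector $(\langle z_i,\phi\rangle)_{i\in[L]}$.
>
> The columns of $\widehat G$ are a maximal $\sqrt K$-separated subset of all recorded vectors.

**Theorem 2.** *Consider a random crowd with any unknown positive prior. If $K\ge C$ and $M\ge C\sqrt K\log^3K$, then with probability at least $0.99$ Algorithm 1 returns valid confusion matrices with $\mathrm{err}(\widehat G)\le C/M$. It uses polynomially many arithmetic operations, eigendecompositions and linear programs, all of size polynomial in $K$ and $M$.*

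In the hidden basis, $U$ approximates the projector onto diagonal matrices. Its error is about $\sqrt K/n+n^{-1/2}$, which explains the crowd size. Steps 3 and 4 locate the classes to constant accuracy, and nonnegativity then gives the optimal rate. The proof is in Sec. C.

## 4 A Computational Barrier

A statistic that we hope to predict from pairs must be invariant under relabeling the classes. The natural choice is the centered third-order co-occurrence
$$\tau=K^4\,\mathbb E\Big[\prod_{m=1}^3\big(\mathbb 1\{X_m=1\}-\tfrac1K\big)\,\Big|\,G\Big]=\sum_{k=1}^KH_1(1,k)H_2(1,k)H_3(1,k),$$
where the prior is uniform. It has mean zero and variance $(1+o(1))K$.

Learning the model entails predicting such statistics. Indeed, $\|H\|\le C\sqrt L$ with high probability. We may therefore clip the singular values of $\widehat H=\widehat G-\mathbf 1\mathbf 1^\top$ at that level without increasing its error. Telescoping then gives
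$$\Big\|\sum_k\widehat H(:,k)^{\otimes3}-\sum_kH(:,k)^{\otimes3}\Big\|_F\le CL^{3/2}\sqrt K\,\mathrm{err}(\widehat G).$$
The entries of the true tensor indexed by three distinct annotators are symmetric copies of $\tau$. By Theorem 1, pairs determine them to relative root mean square error $O(1/M)$.

Define $\mathrm{corr}(f,\tau)=|\mathbb E f\tau|/(\mathbb Ef^2\,\mathbb E\tau^2)^{1/2}$.

**Theorem 3.** *Consider a random crowd with uniform prior, $K\ge C$ and $M\ge3$.*

*(a) If $t\ge1$ and $M\le\sqrt K/(2t)^C$, every polynomial $f$ of degree at most $t$ in the pairwise co-occurrences satisfies*
$$\mathrm{corr}(f,\tau)\le(2t)^CK^{-1/4}.$$

*(b) If $M\ge\sqrt K\log^5K$, some polynomial $f$ of degree $O(\log K)$ in the pairwise co-occurrences satisfies $\mathbb E(f-\tau)^2\le C\,\mathbb E\tau^2/\log^2K$.*

For $M\le K^{1/2-\eta}$, part (a) excludes all degrees up to $K^{c\eta}$. Its proof also covers other noiseless factorization problems.

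**Corollary 1.** *Fix $\theta\in(0,1]$. Let $G\in\mathbb R^{L\times K}$ have independent entries that vanish with probability $1-\theta$ and are otherwise standard exponential (set $s=3$) or standard Gaussian (set $s=4$). Put $H=G-\mathbb EG$ and $\tau=\sum_k\prod_{i=1}^sH(i,k)$. Suppose that one observes $GG^\top$, or $GW$ for an independent Haar orthogonal $W$. If $s\le L\le K^{s/2-\eta}$ for a fixed $\eta>0$, then every polynomial of degree at most $K^{c(\theta)\eta}$ in the observations has correlation $o(1)$ with $\tau$.*

The exponential case covers symmetric NMF with a dense or sparse random factor. The Gaussian case with $\theta<1$ is complete dictionary learning at constant sparsity, where the barrier extends to $K^{2-\eta}$ samples. Both results are proved in Sec. D.

## 5 Conclusion

A bounded random crowd determines the Dawid-Skene model to any fixed accuracy through its pairs. About $\sqrt K$ annotators make the computation efficient, and low-degree polynomials need that many. Our results assume exact co-occurrences and uniformly distributed confusion matrices. The joint trade-off between annotators and items, and the threshold for crowds biased toward the correct answer, remain open.

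# Supplementary Materials

## A Geometry of a Random Crowd

Write $\|Y\|_{(p)}=(\mathbb E\|Y\|^p)^{1/p}$. We use four standard facts.

**(F1)** The entries of a row of $G$ are independent, with density $(1-1/K)(1-x/K)^{K-2}\le1$ on $[0,K]$. As $K\to\infty$, they converge in law and in all moments to a standard exponential. Hence the entries of $H$ have variance $\sigma^2\uparrow1$ and third moment $\mu\to2$.

**(F2)** The uniform law on $\{x\ge0:\mathbf 1^\top x=K\}$ satisfies the Poincaré inequality $\mathrm{Var}f\le C\,\mathbb E\|\nabla f\|^2$, with the gradient taken along the simplex [19]. This inequality tensorizes and implies exponential concentration. Thus every $1$-Lipschitz function of $H$ deviates from its mean by more than $u$ with probability at most $Ce^{-cu}$. In particular, $\|\langle h_i,v\rangle\|_{(p)}\le Cp\|v\|$.

**(F3)** For a fixed set $I$ of $n\ge K$ rows,
$$\|H_I\|_{(p)}\le C(\sqrt n+p),\qquad \Pr(\|H_I\|>C\sqrt n)\le e^{-\sqrt K}.$$
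To see this, generate the crowd by normalizing the block columns of a matrix $E$ of independent exponentials. The normalizing sums are independent of $G$, so $H=\mathbb E[E-\mathbf 1\mathbf 1^\top\mid G]$. An $n\times K$ matrix of independent centered entries with bounded fourth moments has expected norm at most $C\sqrt n$ [20]. Apply Jensen's inequality and (F2).

**(F4)** The coordinates of a Dirichlet vector are negatively associated [21]. This property survives multiplication of the whole vector by a scalar, independent unions, and sums over disjoint sets. Hence the variables $\langle h_i,w\rangle$, $i\in[L]$, are negatively associated for each fixed $w$. Chernoff bounds therefore apply to the number of them below, or above, a threshold.

**Lemma 1.** *For each $\gamma\in(0,1)$ there is $n_\gamma\ge1$ with the following property. Fix a set $I$ of $n\ge n_\gamma K$ rows and a number $b$. Let $\mathcal W$ be a set of unit vectors, each satisfying $\Pr(\langle h_1,w\rangle\le-b-\gamma)\ge\gamma$. With probability at least $1-2e^{-\sqrt K}$, every $w\in\mathcal W$ satisfies $\langle h_i,w\rangle\le-b-\gamma/2$ for at least $\gamma n/4$ indices $i\in I$.*

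*Proof.* By (F4), a fixed $w$ has at least $\gamma n/2$ inner products at most $-b-\gamma$, except with probability $e^{-\gamma n/8}$. Take a union bound over a $\rho$-net of $\mathcal W$ of size at most $(3/\rho)^K$. Moving $w$ by $\rho$ changes at most $4\|H_I\|^2\rho^2/\gamma^2$ inner products by more than $\gamma/2$. By (F3), this number is at most $\gamma n/4$ when $\rho=c\gamma^{3/2}$. ∎

Let $\mathcal P=\{y:Gy\ge0,\ \mathbf 1^\top y=1\}$. For $y\in\mathcal P$ we have $\langle h_i,y\rangle\ge-1$ and $G(y-e_k)=H(y-e_k)$.

**Lemma 2.** *There are absolute constants $C_1\ge2$ and $C_2$ such that, for $K,M\ge C$, the following hold with probability at least $0.999$.*

*(a) $\sigma_{\min}(G)\ge c\sqrt L$ and $\|H\|\le C\sqrt L$.*

*(b) For all $y\in\mathcal P$ and all $k$, we have $y_k\ge-1/3$ and $\|y-e_k\|\le C_1(1-y_k)+C_2/M$.*

*(c) Every unit vector in $\mathcal P$ is within $1/C_1$ of some $e_k$.*

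*Proof.* (a) For unit $w$, the variable $\langle h_1,w\rangle$ is centered, with variance $\sigma^2$ and bounded fourth moment. The Paley–Zygmund inequality, applied to its negative part, gives $\Pr(\langle h_1,w\rangle\le-\gamma)\ge\gamma$ for an absolute $\gamma$. Lemma 1 yields $\|Hw\|\ge c\sqrt L$. Since $H_m=(I-\mathbf 1\mathbf 1^\top/K)G_m$, we have $\|Gw\|\ge\|Hw\|$. The upper bound is (F3).

(b) Fix $k$ and set $\delta=8n_\gamma/M\le1/2$. An entry of $G$ is at most $\delta$ with probability at least $\delta/4$, and at least $4$ with probability at least $e^{-5}$. By (F4), column $k$ contains $n_\gamma K$ entries of each kind, except with probability $2e^{-cK}$.

Condition on column $k$, which is independent of the other columns. Apply Lemma 1 to each of these two sets of rows, with $b=0$ and the unit vectors having $w_k=0$. Take a union bound over $k$.

Let $y\in\mathcal P$, $w=y-y_ke_k$ and $u=1-y_k$. Some row has $H(i,k)\ge3$ and $\langle h_i,w\rangle\le0$. Thus $H(i,k)y_k\ge-1$, which gives $y_k\ge-1/3$. Another row has $G(i,k)\le\delta$ and $\langle h_i,w\rangle\le-\gamma\|w\|/2$. For that row,
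$$0\le\langle g_i,y\rangle\le\delta|y_k|+u-\gamma\|w\|/2.$$
This implies $u\ge-2\delta$, so $|u|\le u+4\delta$. It also implies $\gamma\|w\|/2\le\delta+2|u|$. Therefore
$$\|y-e_k\|\le|u|+\|w\|\le(1+4/\gamma)(u+5\delta).$$

(c) Let $\mathcal W$ consist of the unit vectors farther than $1/C_1$ from every $e_k$. By Lemma 1 with $b=1$, it suffices to find $\gamma'>0$ such that $\Pr(\langle h_1,w\rangle\le-1-\gamma')\ge\gamma'$ for all $w\in\mathcal W$ and all large $K$.

Suppose there is no such $\gamma'$. Then there are $K_j\to\infty$ and $w^j\in\mathcal W$ with $\Pr(\langle h_1,w^j\rangle\le-1-1/j)<1/j$. Sort the coordinates by decreasing magnitude, and pass to a subsequence with a coordinatewise limit $w\in\ell_2$. By (F1) and the Lindeberg theorem for the small coordinates, $\langle h_1,w^j\rangle$ converges in law to
$$Z=\sum_kw_k(E_k-1)+\sqrt{1-\|w\|^2}\,N,$$
with independent standard exponentials $E_k$ and a standard Gaussian $N$. Moreover, $Z\ge-1$ almost surely.

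A Gaussian part or a negative $w_k$ would make $Z$ unbounded below. Hence $\|w\|=1$ and $w\ge0$. Any finite set of the $E_k$ can be arbitrarily small while the remaining centered sum is nonpositive, so $\sum_kw_k\le1$. It follows that $w=e_1$ and $\|w^j-e_1\|\to0$, a contradiction. ∎

## B Proof of Theorem 1

**Upper bound.** The matrices $A_m$ are almost surely invertible. Write a competing model as $A_m'=A_mY_m$. Equality of the co-occurrences gives $Y_mY_\ell^\top=I$ for $m\ne\ell$. Since $M\ge3$, all $Y_m$ equal one orthogonal matrix $Y$.

Each column $y$ of $Y$ is a unit vector in $\mathcal P$, so $\|y-e_k\|\le1/C_1$ for some $k$. Different columns are $\sqrt2$ apart and therefore have different $k$. Since $1-y_k=\|y-e_k\|^2/2$, Lemma 2(b) gives $\|y-e_k\|\le2C_2/M$. Lemma 2(a) then gives $\|G(y-e_k)\|\le C\sqrt L/M$.

**Lower bound.** Let $r=c_0/M$ for a small constant $c_0$. There is a set $\mathcal Q$ of at least $e^{cK^2}$ orthogonal matrices fixing $\mathbf 1$ such that
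$$\|Q-I\|\le r,\qquad\|Q-Q'\|_F\ge cr\sqrt K\quad(Q\ne Q'),$$
with $c$ independent of $c_0$. Indeed, at least half of the skew-symmetric sign matrices on $\mathbf 1^\perp$ have norm at most $C\sqrt K$. Greedily select $e^{cK^2}$ of these that pairwise differ in at least a quarter of their free entries. Scale them by $r/(C\sqrt K)$ and exponentiate, using $\|e^S-e^{S'}\|_F\ge(2-e^r)\|S-S'\|_F$.

Draw $Q$ uniformly from $\mathcal Q$ and put $X=GQ$. Then $R_{m,\ell}=K^{-3}X_mX_\ell^\top$, where $X_m$ now denotes a block of $X$. We bound the mutual information $I(Q;X)$.

On the hyperplane $\mathbf 1^\top x=K$, consider the density $\psi(x)=Z^{-1}\exp(-\sum_a(x_a)_-/r)$. Normalize volume so that the nonnegative part of the hyperplane has volume $V=K^{K-1}/(K-1)!$. If $j$ specified coordinates are negative with sum $-s$, the others range over a simplex of volume
$$\frac{(K+s)^{K-j-1}}{(K-j-1)!}\le e^sV.$$
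Integrating over each negative coordinate contributes a factor $r/(1-r)$. Summing over the sets of negative coordinates gives $Z\le V(1-r)^{-K}$.

Given $Q$, the matrix $X$ has density $V^{-MK}$ on its support, because multiplication by $Q$ is an isometry that preserves the column sums. Also, $X(i,k)=Q_{kk}G(i,k)+\Delta$, where $\Delta$ is independent of $G(i,k)$ and $\mathbb E\Delta^2\le\|Qe_k-e_k\|^2\le r^2$. The density bound in (F1) gives $\mathbb EX(i,k)_-\le\mathbb E\Delta^2/(2Q_{kk})\le r^2$. Comparing with the product of $MK$ copies of $\psi$, we get
$$I(Q;X)\le MK\log(Z/V)+\frac1r\sum_{i,k}\mathbb EX(i,k)_-\le3rMK^2=3c_0K^2.$$
For small $c_0$ and large $K$, Fano's inequality shows that no decoder finds $Q$ with probability above $0.005$.

Given an estimator $\widehat G$, decode by minimizing $\|\widehat G\Pi'Q'-X\|_F$ over permutations $\Pi'$ and $Q'\in\mathcal Q$. Let $\Pi$ attain $\mathrm{err}(\widehat G)$. On the event of Lemma 2(a), the minimizer satisfies
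$$\|\Pi Q-\Pi'Q'\|_F\le C\sqrt K\,\mathrm{err}(\widehat G).$$
The left side is at least $\|Q-Q'\|_F$. Indeed, a row on which the permutations disagree has norm at least $\sqrt2-2r$, whereas every row of $Q-Q'$ has norm at most $2r$. Thus $\mathrm{err}(\widehat G)\le c'r$ forces $Q'=Q$, and so has probability at most $0.006$. ∎

## C Proof of Theorem 2

### C.1 Concentration of the Contraction

Symmetrization and the matrix Khintchine inequality [22] give the following bound. If $Y_1,\dots,Y_n$ are i.i.d. symmetric matrices of dimension at most $K^2$, and $p\ge\log K$, then
$$\Big\|\frac1n\sum_mY_m-\mathbb EY_1\Big\|_{(p)}\le C\sqrt{p/n}\,\|Y_1\|_{(p)}.\tag{1}$$
For such $p$, a maximum over $K$ variables costs at most a factor $e$ in $L^p$. Let $\mathcal D=\sum_ke_ke_k^\top\otimes e_ke_k^\top$ be the projector onto diagonal matrices.

**Lemma 3.** *Let $S,S'$ be the averages of $h_i^{\otimes3}/\mu$ over two disjoint groups of $n$ annotators. For a fixed symmetric $\Gamma$ with $\|\Gamma\|\le2$, put $U_\Gamma=\sum_{j,l}\Gamma_{jl}S_j\otimes S_l'$. Then, with $p=\log K$,*
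$$\|U_\Gamma-\mathcal D\|_{(p)}\le\|\Gamma-I\|+Cp^2\big(n^{-1/2}+\sqrt K/n\big).$$

*Proof.* For fixed $v$, the matrix $S(v)$ is the average over annotators of $(\mu K)^{-1}\sum_i\langle v,h_i\rangle h_ih_i^\top$, where $i$ runs over that annotator's rows. This term has mean $\mathrm{Diag}(v)$ and norm at most $\max_i|\langle v,h_i\rangle|\,\|H_m\|^2/(\mu K)$. By (F2), (F3), Hölder's inequality and (1),
$$\|S(v)-\mathrm{Diag}(v)\|_{(2p)}\le Cp^{3/2}\|v\|/\sqrt n.\tag{2}$$

Next, $U_\Gamma$ is the average over the second group of $(\mu K)^{-1}\sum_iS(\Gamma h_i)\otimes h_ih_i^\top$. Each such term has norm at most $\max_i\|S(\Gamma h_i)\|\,\|H_m\|^2/(\mu K)$. By (2), (F2) and (F3), its $L^p$ norm is at most $C(p+p^{3/2}\sqrt{K/n})$. Applying (1) conditionally on $S$ gives
$$\|U_\Gamma-\mathbb E[U_\Gamma\mid S]\|_{(p)}\le Cp^2\big(n^{-1/2}+\sqrt K/n\big).$$

The conditional mean $\sum_lS(\Gamma e_l)\otimes e_le_l^\top$ is block diagonal. By (2), it is within $Cp^{3/2}/\sqrt n$ in $L^p$ of the diagonal operator with entries $\Gamma_{jl}$. That operator is within $\|\Gamma-I\|$ of $\mathcal D$. ∎

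### C.2 Proof of the Theorem

**Whitening.** In a given round, $x_i=O\Theta h_i$. Here $O$ is orthogonal, and $\Theta^{-2}$ is the average of $h_ih_i^\top$ over the first group. The remaining steps commute with rotations, so we may take $O=I$. Then
$$U=(\mu/2)^2(\Theta\otimes\Theta)\,U_{\Theta^2}\,(\Theta\otimes\Theta).$$
By (1) and (F3), $\|\Theta^{-2}-\sigma^2I\|_{(p)}\le C\sqrt{p/n}$. The hypothesis lets us assume that $n/(\sqrt K\log^2K)$ exceeds any prescribed constant. Lemma 3, applied conditionally on $\Theta$, and Markov's inequality therefore give
$$\|\Theta-I\|\le\varepsilon,\qquad\|U-\mathcal D\|\le\varepsilon,\tag{3}$$
except with probability $2/K$. So (3) holds in all rounds with probability $1-o(1)$.

**Every kept vector is close to a class.** Under (3), the Davis–Kahan theorem gives $\|\widehat{\mathcal D}-\mathcal D\|\le2\varepsilon$. A kept vector satisfies
$$\max_kv_k^2\ge\sum_kv_k^4=\|\mathcal D(vv^\top)\|_F^2\ge1-O(\sqrt\varepsilon).$$
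It is therefore within $O(\varepsilon^{1/4})$ of some $\pm e_k$.

**Every class is found.** Neither $F$ nor the law of $\sum_k\zeta_kB_k$ depends on the choice of orthonormal basis. Using the polar factor of $\widehat{\mathcal D}\mathcal D$, choose $B_k=e_ke_k^\top+N_k$ with $\|N_k\|_F\le3\varepsilon$.

If a unit vector $w$ has $\sum_k\|B_kw\|^2>4$, the triangle inequality gives $\sum_k\|N_kw\|^2\ge1$. Summing over the discarded eigenvectors yields $\mathrm{tr}(I-F)\le9\varepsilon^2K$. Call $k$ *good* if (3) holds and $\|(I-F)e_k\|^2\le18\varepsilon^2$. Under (3), at least half of the classes are good.

The columns of $H$ are exchangeable, so each class is good with probability at least $0.4$. The rounds use disjoint annotators. Hence, with probability $1-o(1)$, every class is good in some round.

For good $k$, we have $FB_kF=e_ke_k^\top+O(\varepsilon)$. Also, $\sum_{j\ne k}(FB_jF)^2\preceq F(\sum_jB_j^2)F\preceq4I$. The Gaussian series bound [22] gives $\|\sum_{j\ne k}\zeta_jFB_jF\|\le C\sqrt{\log K}$ with probability at least $1/2$. Independently, $\zeta_k\ge C\sqrt{\log K}/\varepsilon$ with probability at least $K^{-O(1/\varepsilon^2)}$. When both events occur, $v$ is within $O(\varepsilon)$ of $\pm e_k$ and is kept. Polynomially many draws thus find all good classes with probability $1-o(1)$.

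**Refinement.** Work on the event of Lemma 2. With $y=W^\top\phi$, Step 5 maximizes $|\langle v',y\rangle|$ over $\mathcal P$, where $v'=\Theta^{-1}v$. After a sign change, $\|v'-e_k\|\le\rho=O(\varepsilon^{1/4})$.

Every $y\in\mathcal P$ has a nonnegative coordinate, so Lemma 2(b) gives $\|y\|\le C_1+2$. Thus $-\langle v',y\rangle\le1/3+\rho(C_1+2)$, while $\langle v',e_k\rangle\ge1-\rho$. For small $\varepsilon$, the optimizer therefore satisfies $\langle v',y-e_k\rangle\ge0$. This gives $1-y_k\le\rho\|y-e_k\|$, and Lemma 2(b) yields $\|y-e_k\|\le2C_2/M$.

The recorded vector $Gy$ is nonnegative, and each of its blocks sums to $K$. By Lemma 2(a), it is within $C\sqrt L/M$ of $Ge_k$, while distinct columns of $G$ are at least $c\sqrt L$ apart. The threshold $\sqrt K=\sqrt{L/M}$ therefore retains exactly one vector per class. ∎

## D Proofs of Theorem 3 and Corollary 1

For a scalar $\tau$ and a vector $X$, let $\kappa_n(\tau;X)$ be the joint cumulant tensor of $\tau$ and $n$ copies of $X$. Let $\kappa_n(X)$ be the ordinary cumulant tensor. Every polynomial $f$ satisfies the classical cumulant expansion
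$$\mathbb E[\tau f(X)]=\sum_{n\ge0}\frac1{n!}\big\langle\kappa_n(\tau;X),\,\mathbb E\nabla^nf(X)\big\rangle.\tag{4}$$
To verify it, apply $f(\partial_\lambda)$ at $\lambda=0$ to the formal identity $\mathbb E[\tau e^{\langle\lambda,X\rangle}]=\mathbb E[e^{\langle\lambda,X\rangle}]\sum_n\langle\kappa_n(\tau;X),\lambda^{\otimes n}\rangle/n!$.

If $g$ is a polynomial of degree at most $t$ in independent blocks, each term of its Hoeffding decomposition involves at most $t$ blocks. Writing $\mathrm{Var}_j$ for the variance over block $j$, we obtain
$$\sum_j\mathbb E\,\mathrm{Var}_j\,g\le t\,\mathrm{Var}\,g.\tag{5}$$

### D.1 Cumulants of a Random Rotation

Let $Q$ be Haar distributed on the orthogonal matrices fixing $\mathbf 1$. Put $q_k=Q^\top e_k$ and $T^{(b)}=\sum_kq_k^{\otimes b}$.

**Lemma 4.** *Let $b_0,\dots,b_r\ge1$ have sum $n$, with $n^2\le K-1$. The joint cumulant tensor satisfies*
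$$\big\|\kappa(T^{(b_0)},\dots,T^{(b_r)})\big\|_F\le(2n)^{Cn}K^{1-n/4}.$$

*Proof.* Write $q_k=\mathbf 1/K+Q^\top u_k$, where $u_k=e_k-\mathbf 1/K$. Expanding gives $2^n$ terms, and each fixed factor $\mathbf 1/K$ has norm $K^{-1/2}\le K^{-1/4}$. An argument with only fixed factors is deterministic. It makes the cumulant vanish if $r\ge1$, and satisfies the bound if $r=0$. It therefore suffices to prove the bound for a common Haar rotation of the tensors $S_v=\sum_ku_k^{\otimes b_v}$ in the space $\mathbf 1^\perp$ of dimension $N=K-1$. We may assume that $n$ is even, since otherwise the cumulant vanishes.

*Moments.* Regard each $S_v$ as a vertex with $b_v$ legs. For a pairing $p$ of the $n$ legs, let $\delta_p$ be the corresponding product of identity tensors. Haar averaging is the orthogonal projection onto the span of the $\delta_p$ [18]. Their Gram matrix is
$$\langle\delta_p,\delta_{p'}\rangle=N^{n/2-\Delta(p,p')},$$
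where $n/2-\Delta(p,p')$ is the number of connected components of $p\cup p'$ as a graph on the legs. The standard count of pairings by components gives, for $x\ge n^2$,
$$\sum_{p'\ne p}x^{-\Delta(p,p')}=\prod_{j=0}^{n/2-1}(1+2j/x)-1\le\tfrac12.\tag{6}$$
So the Gram matrix can be inverted by a Neumann series. The Haar average of $S=\bigotimes_vS_v$ is
$$N^{-n/2}\sum_{(p_0,\dots,p_a)}(-1)^aN^{-\ell}\,\langle S,\delta_{p_0}\rangle\,\delta_{p_a}.\tag{7}$$
The sum is over chains with $a\ge0$ and $p_{i-1}\ne p_i$, and $\ell=\sum_i\Delta(p_{i-1},p_i)$ is the length of the chain.

*Cumulants.* Let $\pi$ be a partition of the vertices. Averaging its parts independently projects $S$ onto the span of those $\delta_p$ with no pair joining different parts. The result is (7), restricted to chains of such pairings. By Möbius inversion over $\pi$, the cumulant is (7) restricted to chains whose pairings together connect all the vertices.

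*The estimate.* Suppose that $p_0$ alone splits the vertices into $j$ components. The matrix $(\langle u_k,u_l\rangle)$ has entries of magnitude at most $1$ and absolute row sums at most $2$. Summing along a spanning forest gives $|\langle S,\delta_{p_0}\rangle|\le2^nK^j$.

Adding $p_i$ to a graph that contains $p_{i-1}$ lowers the number of components by at most $\Delta(p_{i-1},p_i)$. Every connecting chain from $p_0$ therefore has $\ell\ge j-1$. By (6) with $x=n^2$, the sum of $N^{-\ell}$ over these chains is at most $2(n^2/N)^{j-1}$.

Since $\|\delta_p\|_F=N^{n/4}$, the contribution of $p_0$ has norm at most $2^{n+1}N^{-n/4}K^j(n^2/N)^{j-1}$. There are at most $n^n$ choices of $p_0$, and $j\le n$. ∎

### D.2 A Lower Bound without Noise

**Lemma 5.** *Let $H\in\mathbb R^{L\times K}$ have columns $\xi_1,\dots,\xi_K$ that are independent copies of a centered vector $\xi$ in a subspace $\mathcal S$. Let $\tau=\sum_k\varphi(\xi_k)$ for a polynomial $\varphi$. Suppose that the following hold for some $\beta\ge2$ and integer $s\ge3$.*

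*(i) Every polynomial $g$ on $\mathcal S$ of degree at most $t$ satisfies $\mathbb E\|\nabla g(\xi)\|^2\le(2t)^\beta\,\mathrm{Var}\,g(\xi)$, for all $t\ge1$.*

*(ii) $\kappa_b(\xi)=0$ for $3\le b<s$, and $\|\kappa_b(\xi)\|_F\le(2b)^{\beta b}\sqrt L$ for $b\ge s$.*

*(iii) $\kappa_b(\varphi(\xi);\xi)=0$ for $b\le2$, and $\|\kappa_b(\varphi(\xi);\xi)\|_F\le(2b)^{\beta b}$ for $b\ge3$.*

*Let $X=HQ$, with $Q$ independent of $H$. There is $C=C(\beta,s)$ such that, if $L\le K^{s/2}/(2t)^C$, every polynomial $f$ of degree at most $t$ satisfies*
$$|\mathbb E\tau f(X)|\le(2t)^CK^{1/4}\,(\mathbb Ef(X)^2)^{1/2}.$$

*Proof.* Take all derivatives along $\mathcal S\otimes\mathbb R^K$. By (i) and (5), $\mathbb E\|\nabla g(H)\|^2\le(2t)^{\beta+1}\mathbb Eg(H)^2$ for every polynomial of degree at most $t$. Apply this repeatedly to the partial derivatives of $g(H)=f(HQ)$, with $Q$ fixed. Multiplication by $Q$ is an isometry, so averaging over $Q$ gives
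$$\|\mathbb E\nabla^nf(X)\|_F^2\le(2t)^{(\beta+1)n}\,\mathbb Ef(X)^2.\tag{8}$$

Given $Q$, the pair $(\tau,X)=\sum_k(\varphi(\xi_k),\xi_k\otimes q_k)$ is a sum of independent terms. Its conditional cumulants are therefore
$$\kappa_b(X\mid Q)=\kappa_b(\xi)\otimes T^{(b)},\qquad\kappa_b(\tau;X\mid Q)=\kappa_b(\varphi(\xi);\xi)\otimes T^{(b)}.$$
The law of total cumulance [23] expresses $\kappa_n(\tau;X)$ as a sum over partitions of its $n+1$ arguments. Each term is the joint cumulant, over $Q$, of the conditional cumulants of the parts.

By (iii), the part containing $\tau$ must contain at least three copies of $X$. Any other part of size one has zero conditional cumulant. Any other part of size two has a deterministic conditional cumulant, because $T^{(2)}=I$, so the term vanishes. By (ii), all other parts thus have size at least $s$, and there are at most $(n-3)/s$ of them.

For large $C$, the hypothesis on $L$ implies $t^2\le K-1$. Lemma 4 now gives, for $3\le n\le t$,
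$$\|\kappa_n(\tau;X)\|_F\le(2n)^{C'n}L^{(n-3)/(2s)}K^{1-n/4}.$$
Substituting this and (8) into (4) yields
$$|\mathbb E\tau f|\le K^{1/4}(\mathbb Ef^2)^{1/2}\sum_{n=3}^t(2t)^{C''n}\big(L/K^{s/2}\big)^{(n-3)/(2s)},$$
where $C'$ and $C''$ depend only on $\beta$. For large $C$, successive terms have ratio at most $1/2$. ∎

### D.3 Proof of Theorem 3(a)

Since $GQ=X+\mathbf 1\mathbf 1^\top$, the matrices $R_{m,\ell}=K^{-3}G_mG_\ell^\top$ are quadratic polynomials in $X$. We apply Lemma 5 with $s=3$ and degree $2t$. Here $\xi$ is a column of $H$, and $\mathcal S$ consists of the vectors whose $M$ blocks each sum to zero. The polynomial $\varphi$ is the product of the first coordinates of blocks $1$, $2$ and $3$. Since $\mathbb E\tau^2=\sigma^6K$ and $L/K^{3/2}=M/\sqrt K$, it remains to check the hypotheses.

*Hypothesis (i).* The orthonormal Laguerre polynomials satisfy $\mathcal L_j'=-\sum_{i<j}\mathcal L_i$. Hence $\mathbb Eg'^2\le t^2\,\mathrm{Var}\,g$ under the exponential law. By (5), $\mathbb E\|\nabla g\|^2\le t^3\,\mathbb Eg^2$ for a vector $E$ of $K$ independent exponentials.

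Let $\bar E=\mathbf 1^\top E/K$. Then $a=E/\bar E$ is uniform on the scaled simplex and independent of $\bar E$. For a polynomial $g$ of degree at most $t$ on this simplex, $\bar E^{\,t}g(E/\bar E)$ is a polynomial of degree at most $t$ in $E$. Its gradient along $\mathbf 1^\perp$ is $\bar E^{\,t-1}\nabla g(a)$. Therefore
$$\mathbb E\|\nabla g(a)\|^2\le t^3\,\frac{\mathbb E\bar E^{\,2t}}{\mathbb E\bar E^{\,2t-2}}\,\mathbb Eg(a)^2\le4t^5\,\mathbb Eg(a)^2.$$
Centering $g$ and applying (5) to the $M$ blocks proves (i), with factor $4t^6$.

*Hypotheses (ii) and (iii).* Let $S$ be a symmetric tensor of order $b$ on $\mathcal S$. Subtracting lower-order terms in turn gives a polynomial $g$ with $\nabla^bg=S$ and $\mathbb E\nabla^jg(\xi)=0$ for $j<b$. Applying (F2) $b$ times gives $\mathbb Eg^2\le C^b\|S\|_F^2$. For any polynomial $\psi$, identity (4) reduces to $\mathbb E\psi g=\langle\kappa_b(\psi;\xi),S\rangle/b!$. Consequently,
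$$\|\kappa_b(\psi;\xi)\|_F\le b!\,C^b(\mathbb E\psi^2)^{1/2}.$$
Taking $\psi$ to be each of the $L$ coordinates proves (ii). Taking $\psi=\varphi$ proves the bound in (iii). Finally, $\varphi$ is orthogonal to all polynomials of degree at most two, so its cumulants with $b\le2$ vanish. ∎

### D.4 Proof of Theorem 3(b)

Let $j=\lceil\log_2K\rceil$. From annotators $4,\dots,M$, form $2j+1$ disjoint groups of size $n\ge c\sqrt K\log^4K$. Use one group to form $S$ as in Lemma 3, viewed as a $K\times K^2$ matrix. Use the others to form independent copies $U_1,\dots,U_j$ of $U_I$, and put $V=U_1\cdots U_j$. With $h,h',h''$ the first rows of $H_1,H_2,H_3$, define
$$f=\langle h,\,SV(h'\otimes h'')\rangle.$$
This is a full contraction in which each pair of contracted legs comes from different annotators. It is thus a polynomial of degree at most $3j+3$ in the entries of $H_mH_\ell^\top$, $m\ne\ell$. These entries are linear in $R_{m,\ell}$.

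Let $T=\mathbb ES=\sum_ke_k(e_k\otimes e_k)^\top$, so that $T\mathcal D=T$ and $\|T\|_F=\sqrt K$. By independence,
$$\mathbb E(f-\tau)^2=\sigma^6\,\mathbb E\|T(V-\mathcal D)+(S-T)V\|_F^2.$$
Write $U_i=\mathcal D+\Delta_i$. Lemma 3 gives $\|\Delta_i\|_{(2)}\le\delta=C/\log^2K$. Expanding the product yields $\|V-\mathcal D\|_{(2)}\le(1+\delta)^j-1\le C/\log K$. The first term therefore contributes at most $CK/\log^2K$.

For the second term, group the expansion of $V$ by the first occurrence of $\mathcal D$. Since $\|\mathcal D\|_F=\sqrt K$, this gives
$$(\mathbb E\|V\|_F^2)^{1/2}\le2\sqrt K(1+\delta)^j+K\delta^j\le C\sqrt K.$$
For a fixed $K\times K$ matrix $B$, independence across annotators gives
$$\mathbb E\|(S-T)\,\mathrm{vec}B\|^2\le\frac C{nK^2}\,\mathbb E\Big[\|H_m\|^2\sum_i(h_i^\top Bh_i)^2\Big]\le\frac Cn\big(\|B\|_F^2+(\mathrm{tr}B)^2\big).$$
Here $i$ runs over one annotator's rows. The last step uses Cauchy–Schwarz, (F3), and the fourth-moment bound for quadratic forms in independent variables. Summing over the columns of $V$ bounds the second term by $Cn^{-1}\,\mathbb E(\|V\|_F^2+K\|V\|^2)\le CK/n$. ∎

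### D.5 Proof of Corollary 1

Apply Lemma 5 with $\mathcal S=\mathbb R^L$ and $\varphi$ the product of the first $s$ coordinates.

The orthonormal Laguerre and Hermite polynomials have magnitude at most one at zero. Hence, under the continuous component of the entry law, $g'(0)^2\le t\,\mathbb Eg'^2\le t^3\,\mathrm{Var}\,g$. That variance is at most $1/\theta$ times the variance under the full law. Together with (5), this proves (i).

The tensors $\kappa_b(\xi)$ are diagonal, with entries at most $(Cb)^{Cb}$, and $\kappa_3(\xi)=0$ in the Gaussian case. This proves (ii). The tensors in (iii) involve only $s$ coordinates, obey the same entrywise bound, and vanish for $b\le2$.

Now $GQ$ is affine in $X=HQ$, so $GG^\top$ is quadratic in $X$. Also, $(\tau,GW)$ has the same law as $(\tau,GQW)$, to which Lemma 5 applies conditionally on $W$. Since $\mathbb E\tau^2\ge c(\theta)K$, the correlation at degree $t$ is at most $(2t)^{C(\theta)}K^{-1/4}$ whenever $(2t)^{C(\theta)}\le K^\eta$. Taking $t\le K^{c(\theta)\eta}$ completes the proof. ∎
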